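# A logarithmic feature barrier for density estimation with unpenalized Hermite transport maps

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive transport map algorithm estimates a density by rectifying an expansion in $m$ Hermite functions, maximizing the likelihood of $n$ samples, and choosing $m\le\sqrt n$ by cross-validation. We determine how accurate this estimator can be when the likelihood is unpenalized and optimized exactly. For univariate targets bounded above and below by Gaussian functions, with high probability every critical point with $C\log n\le m\le\sqrt n$ has Kullback–Leibler error at least $(m/\log n)^{cm}$. For each non-Gaussian finite Gaussian mixture on the line, the best error over all $m\le\sqrt n$ is $\exp(-\Theta(\sqrt{\log n}))$, which decays more slowly than every power of $n$. A ridge penalty reduces it to $(\log n)^{O(1)}/n$. The lower bounds extend to any dimension through the first marginal. We also construct analytic targets for which cross-validation, run on unstandardized data, gives an error that diverges faster than any prescribed power of $n$.

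## 1 Introduction

A probability density $\pi$ can be described by a monotone map that transports it to a Gaussian. Estimating this map from samples gives a normalized density and a sampler at once. The accuracy of both depends on how the map is represented and fitted.

Baptista, Marzouk and Zahm [1] obtain monotone maps by applying a soft-plus rectifier to linear combinations of Hermite functions. Their Adaptive Transport Map (ATM) algorithm adds features one at a time, minimizes the empirical negative log-likelihood after each addition, and cross-validates the number of features over $[1,\sqrt n]$. They ask for approximation theory and finite-sample guarantees for this procedure. The journal version [2] again lists approximation on unbounded domains as open.

We answer these questions for univariate Gaussian mixtures, and obtain lower bounds for much wider classes of targets. There are three contributions. First, the unpenalized fit can use only $O(\log n)$ features: beyond that, all critical points have exponentially large error. Second, rectified Hermite expansions cannot approximate a non-Gaussian entire density with Gaussian-type tails faster than $e^{-C\sqrt m}$. Together these facts force the rate $\exp(-\Theta(\sqrt{\log n}))$ for Gaussian mixtures, and we show that a penalty removes the barrier. Third, cross-validation can select a model beyond the barrier, so that the complete algorithm is inconsistent in the divergence it is designed to minimize.

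All proofs are in the Supplementary Material, whose sections are labelled SM.1–SM.6.

## 2 Hermite transport maps for density estimation

We work on the line until Remark 1. Let $\eta$ and $\Phi$ be the standard normal density and distribution function. Following [1], set

$$
g(\xi)=\log_2(1+2^\xi),\qquad \mathcal R(f)(x)=f(0)+\int_0^x g(f'(t))\,dt .
$$

The map $s=\mathcal R(f)$ defines the pullback density $\pi_f=\eta(s)s'$. Given independent samples $X_1,\dots,X_n\sim\pi$, the objective is

$$
\widehat{\mathcal L}(f)=\frac1n\sum_{i=1}^n\ell_f(X_i),\qquad \ell_f=\tfrac12\mathcal R(f)^2-\log g(f').
$$

We measure the error by the Kullback–Leibler (KL) divergence $\mathcal D(f)=D_{KL}(\pi\|\pi_f)$. It differs from the population objective by a constant.

**Features.** Let $P_j$ be the Hermite polynomials, orthonormal for $\eta$, and let $\psi_j(x)=P_j(x)e^{-x^2/4}$. The features of [1] are these functions and the constant, which we place first. In one variable, downward-closed index sets are initial segments. The ATM algorithm therefore minimizes $\widehat{\mathcal L}$ successively over

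$$
V_m=\operatorname{span}\{1,\psi_0,\dots,\psi_{m-1}\},\qquad 1\le m\le\sqrt n .
$$

We write $\|f\|$ for the Euclidean norm of the coefficients of $f\in V_m$. For such $f$, the slope of $\mathcal R(f)$ tends to one at infinity, so $\pi_f$ is a probability density. A *critical point* is a zero of the gradient of $\widehat{\mathcal L}$ restricted to $V_m$. Minimizers, and hence critical points, exist almost surely (Lemma 2).

**Targets.** We assume throughout that, for some $a\ge1$,

$$
a^{-1}e^{-ax^2}\le\pi(x)\le a\,e^{-x^2/a}\qquad\text{for all }x. \tag{1}
$$

Every finite Gaussian mixture satisfies (1).

## 3 Limits of the rectified Hermite expansion

The samples occupy an interval of length $O(\sqrt{\log n})$, while the features extend over an interval of length of order $\sqrt m$. Our first result describes what happens when the second scale exceeds the first. It needs no smoothness, and it applies even when $\pi=\eta$.

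**Proposition 1.** *Assume (1) and let $c_0=10^{-5}$. There is $C_0\ge1$, depending only on $a$, such that the following holds with probability $1-O(1/n)$. For all $m$ with $C_0\log n\le m\le\sqrt n$, every critical point $f\in V_m$ satisfies:*

*(i) $\mathcal D(f)\ge(m/\log n)^{c_0m}$;*

*(ii) $\log(\pi/\pi_f)\ge e^m$ on an interval of $\pi$-probability at least $n^{-C_0}$.*

By (ii), a test set of polynomial size detects the failure.

The proof is a compression argument. If $\mathcal D(f)$ is moderate, about $m/400$ numbers describe $f$ on the range of the data to exponential precision. But the stationarity equations let us recover about $m/8$ samples, to exponential precision, from this description and the remaining samples. Independent continuous data are very unlikely to admit such a compression.

Next we ask how much $O(\log n)$ features can represent.

**Proposition 2.** *(i) Suppose that $\pi$ satisfies (1), extends to an entire function, and is not Gaussian. There is $C$ such that $\mathcal D(f)\ge e^{-C\sqrt m}$ for all $m\ge1$ and all $f\in V_m$.*

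*(ii) If $\pi$ is a finite Gaussian mixture, then $\inf_{V_m}\mathcal D\le Ce^{-c\sqrt m}$ for some $c,C>0$.*

Part (i) comes from a rigidity of the soft-plus function: $f$ and $\pi_f$ can both be entire only if $\pi_f$ is Gaussian. The two propositions lead to our main result.

**Proposition 3.** *Let $\pi$ be a finite Gaussian mixture on $\mathbb R$ that is not Gaussian. There are positive constants $c,c',C,C'$, depending on $\pi$, such that the following hold with probability tending to one.*

*(i) For all $m\le\sqrt n$, every critical point $f\in V_m$ satisfies*
$$\mathcal D(f)\ge\exp(-C\sqrt{\log n}).$$

*(ii) For $m=\lfloor c'\log n\rfloor$, every minimizer $f$ of $\widehat{\mathcal L}$ on $V_m$ satisfies*
$$\mathcal D(f)\le\exp(-c\sqrt{\log n}).$$

*(iii) For $m=\lceil C'\log^2n\rceil$, every minimizer $f$ of $\widehat{\mathcal L}(f)+\|f\|^2/n$ on $V_m$ satisfies*
$$\mathcal D(f)\le(\log n)^C/n .$$

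Part (i) holds simultaneously for all $m$. It therefore applies to every selection rule, including an oracle that knows $\pi$. Part (ii) shows that the bound is sharp up to the constant in the exponent. Part (iii) shows that the same features support an almost parametric rate.

**Remark 1.** In dimension $d>1$, the first component of a triangular map is fitted to the first coordinates alone, and the joint KL divergence is at least that of the first marginals. Propositions 1(i), 2(i) and 3(i) thus bound the joint error whenever the first marginal satisfies their hypotheses. Here $m$ counts the features of the first component. These bounds also survive standardization by the sample mean and standard deviation (SM.6). In particular, they apply to the Gaussian mixtures in Figure 1 and §5.1 of [1].

**Related work.** The guarantees in [2] concern the infinite-dimensional population problem. On cubes, Zech and Marzouk [3] prove exponential approximation rates for analytic densities, and Wang and Marzouk [4] prove minimax Hellinger rates for constrained or penalized estimators. Li [5] obtains KL rates under uniform two-sided density bounds. Stability estimates in [6] turn map error into KL error. These results do not cover the unpenalized Hermite fit on $\mathbb R$. The parameterization remains in use: [7] combines it with an $\ell_2$ penalty, as does §5.5 of [1]. Proposition 3 quantifies what such a penalty can gain.

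The closest precedent for Proposition 1 is the instability of least squares on random points [8]. For Hermite polynomials and Gaussian samples, Tang and Zhou [9], following Migliorati, report exponentially growing condition numbers. That work concerns the conditioning of a linear problem. Proposition 1 bounds the realized error of every critical point of a nonconvex likelihood, for each fixed target. In Proposition 2, the root-exponential decay of Hermite coefficients goes back to Hille [10]. The idea that very fast approximation forces single-valued continuation is Gonchar's [11].

## 4 The adaptive transport map algorithm with cross-validation

One might hope that cross-validation at least stays below the barrier of Proposition 1. We show that it need not.

Fix $K\ge2$ and divide the indices into $K$ folds whose sizes differ by at most one. Let $f_{m,j}$ minimize the empirical objective over $V_m$, using the data outside fold $j$. Let $\mathrm{CV}(m)$ be the mean of $\log(\pi/\pi_{f_{m,j}})$ over fold $j$, averaged over $j$. This differs from the validation score of [1] by a term independent of $m$. The algorithm selects a minimizer $\widehat m$ of $\mathrm{CV}$ over $[1,\sqrt n]$, and we let $\widehat f$ be any critical point in $V_{\widehat m}$ for the full sample. In this section the data are not standardized.

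For $b\ge1$, consider the target

$$
\pi=\pi_{f_*},\qquad f_*(x)=\frac{1}{2b}\,e^{-x^2}\sin(bx^2). \tag{2}
$$

It meets the hypotheses of [1], since $\pi\le6\eta$ and $f_*\in H^1(\mathbb R)$. Moreover, the Hermite coefficients of $f_*$ decay geometrically (SM.5).

**Proposition 4.** *For every $A>0$ there is $b$ such that, for the target (2), with probability tending to one,*
$$
\mathrm{CV}(\widehat m)\le n^{-1/3}\qquad\text{and}\qquad \mathcal D(\widehat f)\ge n^A .
$$

The validation score thus approaches that of the true density while the actual error diverges. For kernel estimators, Hall [12] showed that likelihood cross-validation can fail through a mismatch between the tails of the kernel and the target. In (2), each fitted map and the true map are asymptotically affine with slope one. The failure comes from extrapolation at intermediate distances.

## 5 Conclusion

For non-Gaussian finite Gaussian mixtures on the line, the best KL rate of the unpenalized Hermite transport estimator with $m\le\sqrt n$ is $\exp(-\Theta(\sqrt{\log n}))$. Better model selection cannot improve it, whereas a ridge penalty makes it almost parametric.

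Our results are asymptotic, and their constants are not optimized. They concern exact critical points, so stopping an optimizer early may act as regularization. They do not cover other features, such as the wavelets of [2]. The exact constant in the exponent and multivariate upper bounds remain open.

## Broader Impact

A fitted transport map can score well on held-out data while severely understating the probability of rare events. Where such events matter, our results support regularizing the coefficients explicitly.

# Supplementary Material

SM.1 contains preliminary estimates. SM.2–SM.5 prove Propositions 1–4 in order, and SM.6 treats standardized data.

For $f\in V_m$ we always write
$$s=\mathcal R(f),\qquad u=f'=Qe^{-x^2/4},\qquad Q=\sum_{k\le m}q_kx^k .$$
The distribution function of $\pi$ is $F$, the exact transport map is $S=\Phi^{-1}\circ F$, and $\mathbb E_n$ denotes a sample mean. Constants $c,C$ may change from line to line, and $n$ is sufficiently large. In SM.1 and SM.2, constants depend only on $a$.

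## SM.1 Properties of the rectifier and the features

Put $\gamma=g'/g$. Direct calculation shows that $g$, $\log g$, $g'$ and $\gamma$ are 1-Lipschitz, that $0<g'<1$, and that

$$
\xi_+\le g(\xi)\le1+\xi_+,\qquad \frac1{3(1+|\xi|)}\le\gamma(\xi)\le1,\qquad -\log g(\xi)\ge\tfrac12\xi_--1-\log_+g(\xi). \tag{3}
$$

We use $|\psi_j|\le1$ [13], $P_j'=\sqrt jP_{j-1}$, and $2\psi_j'=\sqrt j\,\psi_{j-1}-\sqrt{j+1}\,\psi_{j+1}$. They give $|f(0)|+\|u\|_\infty\le3m\|f\|$. If $M\ge1$ and $\|f\|,\|\tilde f\|\le M$, they also give

$$
|\ell_f|+|\ell_f'|\le Cm^2M^2(1+x^2),\qquad |\ell_f-\ell_{\tilde f}|\le Cm^2M(1+x^2)\|f-\tilde f\|. \tag{4}
$$

The derivatives of elements of $V_m$ are exactly the functions $Qe^{-x^2/4}$ with $\deg Q\le m$ and zero integral. Indeed, one inclusion is clear and both spaces have dimension $m$.

Let $Q\ne0$ be a real polynomial of degree at most $m$, and let $N=\max_{[-L,L]}|Q|$. We need two classical facts [14].

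**(P1)** By the Markov brothers' inequality, $|Q'|\le m^2N/L$ on $[-L,L]$. Hence $Q$ has constant sign and $|Q|\ge N/2$ on a subinterval of length $L/(2m^2)$.

**(P2)** By Bernstein's inequality, $|Q(Lw)|\le N|w+\sqrt{w^2-1}|^m$ for complex $w$, using the root that gives the larger modulus. In particular, $|Q(z)|\le N(3|z|/L)^m$ for $|z|\ge L$.

**Lemma 1.** *For every $f\in V_m$ and every $k$,*
$$
|f(0)|\le C(1+\mathcal D(f)),\qquad |q_k|\le Cm(1+\mathcal D(f))\frac{(C\sqrt m)^k}{k!}.
$$

**Proof.** Write $H=1+\mathcal D(f)$. By (1), $\int\ell_f\pi\le CH$. We have
$$\log_+s'\le\frac{s'}{1+s^2}+\log(1+s^2)\le\frac{s'}{1+s^2}+1+\frac{s^2}4,$$
and $\int\pi s'/(1+s^2)\le4a$. Thus (3) gives $\int(s^2+u_-)\pi\le CH$. By monotonicity, $|s|\ge|f(0)|$ on one of the half-lines starting at zero, which bounds $f(0)$. Moreover,
$$\int u_+e^{-ax^2}\le\int s'e^{-ax^2}=2a\int xs\,e^{-ax^2}\le CH .$$
With $\beta=\sqrt{4a+1}$, we conclude that $\int|Q(x)|e^{-(\beta x)^2/4}dx\le CH$.

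Expand $Q(x)=\sum_{j\le m}b_jP_j(\beta x)$. Since $|\psi_j|\le1$, orthogonality gives $|b_j|\le CH$. The result follows from $|P_j^{(k)}(0)|\le j^{k/2}$. $\square$

For the next lemma and for later use, set $E(f)=1+\mathbb E_n(s^2+u_-)$. By (3),

$$
\widehat{\mathcal L}(f)\le\widehat{\mathcal L}(0)\quad\Longrightarrow\quad E(f)\le3+2\widehat{\mathcal L}(0)+2\log(1+\|u\|_\infty). \tag{5}
$$

**Lemma 2.** *If the samples are distinct and $m<n$, then $\widehat{\mathcal L}$ attains its minimum on $V_m$.*

**Proof.** Suppose $\|u\|_\infty\to\infty$ along a sequence in the sublevel set in (5). Along a subsequence, $u/\|u\|_\infty$ converges to a nonzero function $w$ with at most $m$ real zeros. By (5), $w(X_i)\ge0$ for all $i$. The integral of $u_+$ over the range of the samples is at most $2\max_i|s(X_i)|=o(\|u\|_\infty)$, so $w\le0$ on that range. Hence $w$ vanishes at all $n$ samples, a contradiction.

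So $u$ is bounded on the sublevel set, and (5) then bounds $f(0)$. The sublevel set is compact. $\square$

## SM.2 Critical points with many features

Set $R=\sqrt{2a\log n}$. By (1), $\int_{|x|>R}\pi\le Cn^{-2}$, so all samples lie in $[-R,R]$ with probability $1-O(1/n)$.

**Lemma 3.** *There is $\rho_0$, depending only on $a$, with the following property. Let $m\le\sqrt n$ and $\rho_0\le\rho\le\sqrt m/R$, and put $B=\rho^{m/40000}$. The event that all samples lie in $[-R,R]$ and some critical point $f\in V_m$ satisfies*

$$
|f(0)|\le B,\qquad |q_k|(\rho R)^k\le B\quad\text{for all }k \tag{6}
$$

*has probability at most $n^{-2}$.*

**Proof.** Since $m\ge R^2\ge\log n$, fixed powers of $n$, $m$, $R$ and $e^{R^2}$ are at most $e^{Cm}$. We take $\rho_0$ so large that each of the finitely many factors $e^{Cm}$ below is at most $B$. Put
$$\varepsilon=B^{-100}=\rho^{-m/400},\qquad p=\lceil m/400\rceil,\qquad r=\lfloor m/8\rfloor .$$

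*Step 1: compressing $f$.* Let $f$ satisfy (6). Round $f(0)$ and the numbers $q_kR^k$ with $k<p$ toward zero to multiples of $\varepsilon$, and replace the other $q_k$ by zero. This specifies the value at zero and the derivative $\tilde u$ of a function $\tilde f$, which need not lie in $V_m$. The possible $\tilde f$ form a deterministic set of size at most $B^{102(p+1)}$. With $\tilde s=\mathcal R(\tilde f)$, we have on $[-R,R]$

$$
|u|,|\tilde u|\le2B,\quad |u-\tilde u|\le p\varepsilon+2B\rho^{-p}\le3B\varepsilon,\quad |s|,|\tilde s|\le B^2,\quad |s-\tilde s|\le B^2\varepsilon. \tag{7}
$$

*Step 2: approximate stationarity.* If $v(0)=0$ and $v'=w$, the derivative of $\ell_f(x)$ in the direction $v$ is
$$
\Psi_f(x;w)=s(x)\int_0^xg'(u(t))w(t)\,dt-\gamma(u(x))w(x).
$$
Constants belong to $V_m$, so a critical point satisfies $\sum_i\Psi_f(X_i;v')=0$ for every $v\in V_m$. If $|w|\le1$ on $[-R,R]$, then (7) gives, on that interval,
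$$|\Psi_f|\le2RB^2,\qquad|\Psi_f-\Psi_{\tilde f}|\le7RB^3\varepsilon .$$

Call $T$ a *test polynomial* if, up to sign, it is a product of at most $m/2$ factors $(x-z)/(2R)$ with $z\in[-R,R]$. Then $|T(x)|\le\max(1,|x|/R)^{m/2}$. Let $k\in\{m-1,m\}$ be even, and choose $\lambda$ so that
$$\big(T(x)-\lambda(x/R)^k\big)e^{-x^2/4}$$
has zero integral. This function is then the derivative of an element of $V_m$. With $\rho_1=\sqrt m/R\ge\rho$,
$$\int|T|e^{-x^2/4}\le e^{Cm}\rho_1^{m/2},\qquad\int(x/R)^ke^{-x^2/4}\ge e^{-m}\rho_1^{m-1},$$
where the second bound comes from the interval $[\sqrt m,\sqrt m+1]$. Hence $|\lambda|\le B\rho^{1-m/2}\le\varepsilon$.

Dropping the term with $\lambda$ and replacing $f$ by $\tilde f$ changes the stationarity equation by at most $9nRB^3\varepsilon$. Therefore

$$
\Big|\sum_{i=1}^n\Psi_{\tilde f}\big(X_i;Te^{-x^2/4}\big)\Big|\le B^{-96}\qquad\text{for every test polynomial }T. \tag{8}
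$$

*Step 3: separated samples.* Put $\Lambda=R/(3a)$ and $\Delta=\Lambda/m$. On $(0,\Lambda]$ we have $\pi\ge n^{-2/9}/a$. Scan the samples, keeping a point if it lies in $(0,\Lambda]$ at distance at least $\Delta$ from those already kept. Until $r$ points are kept, the excluded length is at most $2r\Delta\le\Lambda/4$. Each sample is thus kept with conditional probability at least $n^{-1/4}$. By Chernoff's bound, $r$ such points exist except with probability $\exp(-n^{3/4}/8)$.

*Step 4: recovering the separated samples.* Divide $(0,\Lambda]$ into $4m$ cells of length $\Delta/4$. Fix $\tilde f$, a list of $r$ distinct indices, a cell for each index, and the values of the other $n-r$ samples. Let $y,y'\in\mathbb R^r$ be two possible values of the selected samples. Assume that each is $\Delta$-separated, lies in the prescribed cells, and satisfies (8). We claim that

$$
\max_j|y_j-y'_j|\le B^{-10}. \tag{9}
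$$

Subtracting the two instances of (8) cancels the other samples and gives

$$
\Big|\int_0^\Lambda T\kappa\,dt-\sum_j\big[\omega(y_j)T(y_j)-\omega(y'_j)T(y'_j)\big]\Big|\le2B^{-96}, \tag{10}
$$

where $\omega(t)=\gamma(\tilde u(t))e^{-t^2/4}$ and
$$
\kappa(t)=e^{-t^2/4}g'(\tilde u(t))\sum_j\big[\tilde s(y_j)\mathbf 1_{t<y_j}-\tilde s(y'_j)\mathbf 1_{t<y'_j}\big].
$$
By (3) and (7), $\omega\ge B^{-2}$ and $|\kappa|\le B^3$. Call the points $y_j,y_j'$ *nodes*. The sign of $\kappa$ can change only at nodes.

Set $\Omega_j(t)=(t-y_j)(t-y'_j)/(2R)^2$. Suppose $y_j$ is the coordinate of $y$ closest to $t$. The $l$-th coordinate on either side of $y_j$ is at distance at least $(l-\frac12)\Delta$ from $t$. Its partner in $y'$ is at distance at least $(l-\frac34)\Delta\ge l\Delta/4$. Using $l_1!\,l_2!\ge(r-1)!/2^{r-1}$ for $l_1+l_2=r-1$, and $\Delta/R=1/(3am)$, we get

$$
\prod_{i\ne j}|\Omega_i(t)|\ge\Big[\Big(\frac{\Delta}{16R}\Big)^{r-1}(r-1)!\Big]^2\ge e^{-Cm}\ge B^{-1}. \tag{11}
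$$

We apply (10) twice. First, as is classical for Chebyshev systems, give $T$ a simple or double zero at each distinct node so that $T\kappa\ge0$. Its degree is at most $4r\le m/2$, and $|T|\ge\prod_j\Omega_j^2$ on $[0,\Lambda]$. By (10), $\int|T\kappa|\le2B^{-96}$. At distance at least $2RB^{-20}$ from all nodes, (11) gives $|T|\ge B^{-82}$. The remaining set has length at most $8rRB^{-20}$. Hence
$$\int_0^\Lambda|\kappa|\le2B^{-14}+8rRB^{-17}\le3B^{-14}.$$

Second, take $T=\frac{t-y_j'}{2R}\prod_{i\ne j}\Omega_i$. The sum in (10) reduces to $\omega(y_j)T(y_j)$. By (11),
$$B^{-3}\,\frac{|y_j-y_j'|}{2R}\le2B^{-96}+3B^{-14},$$
which proves (9).

*Step 5: counting.* By (9) and $\pi\le a$, the conditional probability that the selected samples meet the conditions of Step 4 is at most $(aB^{-10})^r$. Sum over $\tilde f$ and over the at most $(4mn)^r$ choices of indices and cells. The total is at most
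$$B^{102(p+1)}(4amnB^{-10})^r\le B^{102(p+1)-9r}\le B^{-m/2}.$$
Since $B\ge n$, adding the failure probability from Step 3 completes the proof. $\square$

**Proof of Proposition 1.** We apply Lemma 3 twice for each $m\le\sqrt n$. The exceptional probability is $O(1/n)$.

(i) Take $\rho=\sqrt m/R$, which is at least $\rho_0$ when $C_0$ is large. By Lemma 1, $|f(0)|$ and all $|q_k|m^{k/2}$ are at most $e^{Cm}(1+\mathcal D(f))$. Since (6) fails,
$$1+\mathcal D(f)>e^{-Cm}\Big(\frac m{2a\log n}\Big)^{m/80000}.$$
This implies (i) for large $C_0$.

(ii) Fix a constant $\rho\ge\rho_0$ such that $B\ge e^{12m}$. Put $L=\rho R$, and take $C_0$ so large that $2L\le\sqrt m$. Let $N=\max(|f(0)|,\max_{[-L,L]}|Q|)$. By (P2) and Cauchy's estimate, $|q_k|L^k\le3^mN$. Since (6) fails, $N\ge e^{10m}$. Also $|u|\le6^mN$ on $[-2L,2L]$.

Either $N=|f(0)|$, or (P1) gives an interval $J$ of length $L/(2m^2)$ on which $u$ has constant sign and $|u|\ge Ne^{-m}$. If $u$ is negative on $J$, then (3) gives $\ell_f\ge e^{2m}$ there. In the other two cases, $\max(s(L),-s(-L))\ge Ne^{-2m}$. On $[L,2L]$ or on $[-2L,-L]$ we then have
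$$\ell_f\ge\tfrac12N^2e^{-4m}-\log(1+6^mN)\ge e^{2m}.$$
On the resulting interval, $\log(\pi/\pi_f)\ge\ell_f+\log\pi\ge e^m$. Its probability is at least $Le^{-4aL^2}/(2am^2)\ge n^{-C}$. $\square$

## SM.3 Approximation by rectified Hermite expansions

We use the asymptotic formula [16, §7.12]

$$
1-\Phi(w)=\Phi(-w)=\frac{\eta(w)}w(1+o(1)),\qquad|w|\to\infty,\ \text{uniformly for }\operatorname{Re}w\ge0. \tag{12}
$$

Let $u_*=\log_2(2^{S'}-1)$ and $f_*(x)=S(0)+\int_0^xu_*$, so that $S=\mathcal R(f_*)$. For the targets in Proposition 2, these functions are real analytic.

**Proof of Proposition 2(i).** Suppose there are $f_j\in V_{m_j}$ with $m_j^{-1/2}\log\mathcal D(f_j)\to-\infty$. Call a sequence $\delta_j\ge0$ *negligible* if $m_j^{-1/2}\log\delta_j\to-\infty$. Such sequences tend to zero. They remain negligible under positive powers and multiplication by $e^{C\sqrt{m_j}}$. By Lemma 1, for every $t>0$,

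$$
\sup_{|z|\le t}|u_j(z)|\le e^{C_t\sqrt{m_j}}. \tag{13}
$$

*Step 1: convergence on an interval.* By Pinsker's inequality, $\|\pi_{f_j}-\pi\|_1$ is negligible. The distribution functions are $\Phi(s_j)$ and $\Phi(S)$, so $\sup_{[-1,1]}|s_j-S|$ is negligible. Since $s_j'=\pi_{f_j}/\eta(s_j)$, so is $\int_{-1}^1|s_j'-S'|$.

A $\lambda$-Lipschitz function $\phi$ on $[-1,1]$ satisfies $\|\phi\|_\infty\le C(\|\phi\|_1+\sqrt{\lambda\|\phi\|_1})$. By (13), this applies to $s_j'-S'$ with $\lambda=e^{C\sqrt{m_j}}$. As $S'>0$, we conclude that $\sup_{[-1,1]}|u_j-u_*|$ is negligible.

*Step 2: propagation.* Let $U$ be a disc containing a segment $I$ and a compact set $W$. The two-constants theorem [15] gives $\theta\in(0,1)$ such that
$$\sup_W|\phi|\le\big(\sup_I|\phi|\big)^\theta\big(\sup_U|\phi|\big)^{1-\theta}$$
for every bounded holomorphic $\phi$ on $U$. Apply it to $u_j-u_*$ along a finite chain of discs, using (13). Negligibility passes from each disc to the next. Thus $u_j$ converges uniformly on every path from zero along which $u_*$ continues analytically.

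*Step 3: $u_*$ is entire.* The function $F$ is entire, and $Z=F^{-1}(\{0,1\})$ is a discrete set disjoint from $\mathbb R$. We claim that $S$ continues along every piecewise smooth path from zero that avoids $Z$.

The identities $\Phi(S)=F$ and $S'=\pi/\eta(S)$ persist under continuation. Along the path, $F$ stays away from $0$ and $1$. By (12), $|\eta(S)|$ is then bounded below where $|S|$ is large, and it is clearly bounded below elsewhere. So $S'$ is bounded, and $S$ has a finite limit at the end of any interval of continuation. Since $\Phi'$ never vanishes, $S$ continues further. This proves the claim.

On the universal cover of any annulus centred at zero that avoids $Z$, the function $2^{S'}-1$ is therefore holomorphic and not identically zero. It has countably many zeros. So for all but countably many $t>0$, the function $u_*$ continues along $[0,t]$ and then once around $|z|=t$. By Step 2, $u_j$ converges uniformly on this circle. By the maximum principle, it converges uniformly inside it. Hence $u_*$ extends to an entire function.

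*Step 4: rigidity.* Suppose $u_*$ is not constant. Since $2^{u_*}$ omits zero, Picard's theorem shows that $1+2^{u_*}$ has a zero. Let $z_0$ be one of least modulus. On $|z|<|z_0|$, the function $S'=\log_2(1+2^{u_*})$ is holomorphic and $\eta(S)S'=\pi$.

Along the radius to $z_0$, $|S'|$ tends to infinity logarithmically. This singularity is integrable, so $S$ has a finite limit. Then $|\pi|=|\eta(S)S'|\to\infty$, which is impossible for an entire function. Thus $u_*$ is constant, $S$ is affine, and $\pi$ is Gaussian, a contradiction. $\square$

For the upper bound we use a quantitative form of Hille's estimate, proved here with the Bargmann transform.

**Lemma 4.** *Let $0<\tau\le1$. If $\phi$ is holomorphic near the strip $|\operatorname{Im}z|\le\tau$ and $|\phi(z)|\le Me^{-|\operatorname{Re}z|}$ there, then $|\int\phi\psi_j|\le CMj^{1/4}e^{-\tau\sqrt j}$ for $j\ge1$.*

**Proof.** The Hermite generating function gives

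$$
\sum_{j\ge0}\frac{t^j}{\sqrt{j!}}\int\phi\psi_j=\int\phi(x)e^{-x^2/4+tx-t^2/2}\,dx. \tag{14}
$$

For $t=t_1+it_2$, shift the contour to $\operatorname{Im}z=\tau\operatorname{sign}t_2$. The real part of the exponent is then at most $-(x-2t_1)^2/4+|t|^2/2+\tau^2/4-\tau|t_2|$. So (14) is bounded by $CMe^{|t|^2/2-\tau|t|}$. Apply Cauchy's estimate on $|t|=\sqrt j$ and Stirling's formula. $\square$

**Proof of Proposition 2(ii).** We first show that $u_*$ is bounded and holomorphic on a strip. After merging identical components, let $\mathcal N(\mu,\sigma^2)$ be the component of largest variance, with ties resolved by the largest mean. Let $\alpha$ be its weight and put $\zeta=(z-\mu)/\sigma$. By (12),
$$1-F(z)=\alpha\,\Phi(-\zeta)(1+o(1))\qquad\text{as }\operatorname{Re}z\to+\infty,\ |\operatorname{Im}z|\le1 .$$
For large $\operatorname{Re}w$, the function $G(w)=-\log\Phi(-w)=w^2/2+\log w+O(1)$ is holomorphic. The equation for $w=S(z)$ reads $G(w)-G(\zeta)-\beta(z)=0$, where $\beta$ is bounded, holomorphic and real on the real axis. For $|w-\zeta|\le1$, its left side is $\zeta(w-\zeta)+O(1)$.

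By Rouché's theorem there is exactly one root in this disc, and it equals $\zeta+O(1/|\zeta|)$. The root is holomorphic in $z$. It is real for real $z$ by uniqueness, so it extends $S$. Cauchy's estimate gives $S'\to1/\sigma$ uniformly for $|\operatorname{Im}z|\le\frac12$. The same argument applies at $-\infty$, and real analyticity covers the remaining compact interval. This gives the strip.

Now put $L=m^{1/4}$, $\chi(z)=\int_{-2L}^{2L}\eta(z-t)\,dt$ and $\phi=f_*\chi$. Lemma 4 applies with $M=Ce^{4L}$. Let $f_m\in V_m$ be the truncated Hermite series of $\phi$. Then
$$\|f_m-\phi\|_\infty+\|f_m'-\phi'\|_\infty\le Ce^{-c\sqrt m},\qquad\|f_m\|^2\le\int\phi^2\le CL^3 .$$
On $[-L,L]$ we have $|1-\chi|+|\chi'|\le Ce^{-L^2/2}$, and therefore $|\ell_{f_m}-\ell_{f_*}|\le Ce^{-c\sqrt m}$. On the whole line $|f_m'|\le CL$, so $|\ell_{f_m}-\ell_{f_*}|\le CL^2(1+x^2)$. Integrating with (1) yields

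$$
\|f_m\|^2\le Cm,\qquad\int\pi\,|\log(\pi/\pi_{f_m})|\le Ce^{-c\sqrt m}. \tag{15}
$$

This proves the proposition. $\square$

## SM.4 Estimation rates

**Lemma 5.** *For every $A\ge1$ there is $C$ such that, with probability tending to one, every minimizer of $\widehat{\mathcal L}$ on $V_m$ with $m\le A\log n$ satisfies $\|f\|\le e^{Cm}$.*

**Proof.** With probability tending to one, $\widehat{\mathcal L}(0)\le C$ and the empirical distribution function $F_n$ satisfies $\|F_n-F\|_\infty\le n^{-1/3}$. Put $L=\sqrt{m/(16aA)}$. On $[-2L,2L]$ we have $\pi\ge e^{-m/(4A)}/a\ge n^{-1/4}/a$. So every subinterval of length at least $L/(2m^2)$ has empirical mass at least half its true mass, and hence at least $e^{-Cm}$.

Monotonicity now gives $|s|\le e^{Cm}E(f)$ on $[-L,L]$. Let $J$ be the interval in (P1). If $Q>0$ on $J$, use $\int_Ju\le s(L)-s(-L)$. If $Q<0$ on $J$, use $\mathbb E_nu_-\le E(f)$. In both cases $\max_{[-L,L]}|Q|\le e^{Cm}E(f)$.

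By (P2), $|u(x)|\le e^{Cm}E(f)e^{-x^2/8}$ on $\mathbb R$. Integrating from $\pm\infty$, and using Parseval's identity and the bound on $f(0)=s(0)$, gives $\|f\|\le e^{Cm}E(f)$. Finally, (5) gives $E(f)\le C+2\log(1+e^{Cm}E(f))$, so $E(f)\le Cm$. $\square$

Let $h^2(q)=\int(\sqrt\pi-\sqrt q)^2$. The next lemma is the standard likelihood-ratio argument for sieves; compare [17].

**Lemma 6.** *(a) For a fixed density $q$, with probability at least $1-e^{-t}$,*
$$h^2(q)\le\mathbb E_n\log(\pi/q)+2t/n .$$

*(b) For $m\le n$ and $M\ge1$, with probability $1-O(1/n)$, all $f\in V_m$ with $\|f\|\le M$ satisfy*
$$h^2(\pi_f)\le\mathbb E_n\log(\pi/\pi_f)+Cm\log(nM)/n .$$

**Proof.** The variable $\prod_i(q/\pi)^{1/2}(X_i)$ has mean $(1-h^2(q)/2)^n\le e^{-nh^2(q)/2}$. Markov's inequality gives (a).

For (b), apply (a) on an $(nM)^{-5}$-net of the ball, which has at most $(nM)^{Cm}$ points. By (4), passing to the nearest net point changes $\log\pi_f$ by at most $1/n$ on $[-R,R]$. This interval contains all samples with probability $1-O(1/n)$. The quantity $h^2(\pi_f)=2-2\int\sqrt{\pi\pi_f}$ changes by $O(1/n)$, because Cauchy–Schwarz gives $\int_{|x|>R}\sqrt{\pi q}\le C/n$ for every density $q$. $\square$

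**Proof of Proposition 3.** (i) Use Proposition 2(i) for $m<C_0\log n$, and Proposition 1(i) otherwise.

(ii) Take $c'\le1$. By Lemma 5 with $A=1$ and by (15), the minimizers and $f_m$ lie in a ball of radius $e^{Cm}$, where $C$ does not depend on $c'$. On this ball, (4) and integration by parts give
$$\Big|\mathbb E_n\ell_f-\int\ell_f\pi\Big|\le e^{Cm}\int(1+x^2)|F_n-F|\,dx .$$
The last integral has mean at most $n^{-1/2}\int(1+x^2)\sqrt{F(1-F)}\le Cn^{-1/2}$. For small $c'$, the right side is therefore at most $n^{-1/4}$ with probability tending to one. Every minimizer then satisfies $\mathcal D(f)\le\mathcal D(f_m)+2n^{-1/4}$, and (15) gives the claim.

(iii) Choose $C'$ so that the integral in (15) is at most $n^{-2}$. Since $\widehat{\mathcal L}(f)\ge-\log(1+3m\|f\|)$, a penalized minimizer $f$ exists. Comparison with zero gives $\|f\|\le n$ with probability tending to one. Put $q=\pi_f$. Lemma 6(b), comparison with $f_m$, and Markov's inequality give, with probability tending to one,
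$$
h^2(q)+\frac{\|f\|^2}n\le\mathbb E_n\log\frac\pi{\pi_{f_m}}+\frac{\|f_m\|^2}n+\frac{Cm\log n}n\le\frac{C\log^3n}n .
$$
By (1) and (4), $|\log(\pi/q)|\le(\log n)^C(1+x^2)$.

Write $\mathcal D(f)=\int[\pi\log(\pi/q)-\pi+q]$. The inequality $t\log t-t+1\le C(1+\log_+t)(\sqrt t-1)^2$ bounds the integral over $[-R,R]$ by $(\log n)^Ch^2(q)$. Outside this interval, use $q\le2\pi+2(\sqrt\pi-\sqrt q)^2$ and (1). That part contributes at most $(\log n)^Cn^{-2}+2h^2(q)$. $\square$

## SM.5 Cross-validation

Consider the target (2), so that $S=\mathcal R(f_*)$ and
$$u_*=f_*'=xe^{-x^2}\big(\cos bx^2-b^{-1}\sin bx^2\big).$$
Since $|u_*|\le2|x|e^{-x^2}\le1$ and $f_*(0)=0$, we have $\frac12\le S'\le2$ and $|S(x)-x|\le1$. Convexity gives $g(\xi)\ge1+\xi/2$, so $x(S(x)-x)\ge xf_*(x)/2\ge-1$. Hence $S^2\ge x^2-2$, and

$$
\tfrac12\eta(|x|+1)\le\pi(x)\le6\eta(x). \tag{16}
$$

In particular, the constants $a$ in (1) and $C_0$ in Proposition 1 can be chosen independently of $b$.

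Next, $2bf_*$ is the imaginary part of $\phi=e^{-\beta x^2}$ with $\beta=1-ib$. For this $\phi$, the right side of (14) is a constant times $e^{\theta t^2/2}$, where $\theta=(1-4\beta)/(1+4\beta)$ has modulus less than one. So the Hermite coefficients of $f_*$ are $O(|\theta|^{j/2})$. Its truncations $f_m$ therefore satisfy

$$
\int\pi\,|\log(\pi/\pi_{f_m})|\le Ce^{-cm}, \tag{17}
$$

with constants depending on $b$.

**Lemma 7.** *Let $\pi$ be the target (2), let $t\ge1$, and let $\zeta>0$ be smaller than a suitable absolute constant. Suppose $f\in V_m$ and $h^2(\pi_f)\le\zeta^2\eta(t+2)/2$. Then $|f(0)|\le C\zeta$, and $|u-u_*|\le C\sqrt\zeta$ on $[-t,t]$ outside a set of length at most $\zeta$.*

**Proof.** By (16), each of $\pi$, $\Phi(S)$ and $\Phi(-S)$ is at least $\eta(t+2)/2$ on $[-t,t]$. The triangle inequality in $L^2$ of a half-line gives $|\sqrt{\Phi(\pm s)}-\sqrt{\Phi(\pm S)}|\le h(\pi_f)$. Thus $\Phi(\pm s)/\Phi(\pm S)=1+O(\zeta)$.

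At each point choose the sign with $\pm S\le0$. Since $(\log\Phi)'(y)\ge c(1+|y|)$ for $y\le1$, we get $|s-S|\le C\zeta/(1+|S|)$. This bounds $f(0)$ and shows that $\eta(s)/\eta(S)=1+O(\zeta)$.

Also $\int_{-t}^t(\sqrt{\pi_f/\pi}-1)^2\le\zeta^2$, so $\pi_f/\pi=1+O(\sqrt\zeta)$ outside a set of length at most $\zeta$. Outside that set, $s'/S'=1+O(\sqrt\zeta)$. Apply $g^{-1}$. $\square$

**Proof of Proposition 4.** Put $m_0=b\log n/200$. All probabilistic statements below hold with probability tending to one.

*Step 1: small models score poorly.* Suppose $f\in V_m$ and $h^2(\pi_f)\le n^{-1/4}$. Lemma 7 applies with $t^2=\frac1{40}\log n$ and $\zeta=n^{-1/10}$. The interval $[1,t-1]$ contains at least $m_0+1$ zeros of $\sin bx^2$, spaced at least $1/(bt)$ apart. At these points $u_*$ alternates in sign and $|u_*|\ge n^{-1/40}$.

Within distance $\zeta$ of each zero there is a point outside the exceptional set. Since $u_*$ is Lipschitz and $\sqrt\zeta=n^{-1/20}$, the function $u$ alternates in sign at these nearby points. Hence $m\ge m_0$.

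So $h^2(\pi_f)>n^{-1/4}$ throughout $V_m$ when $m<m_0$. Apply Lemma 6(a) to each validation fold, conditionally on its training data, and take a union bound. This gives

$$
\mathrm{CV}(m)\ge n^{-1/4}-C\log n/n\qquad\text{for all }m<m_0. \tag{18}
$$

*Step 2: one model scores well.* Choose $m_1=\lceil A_1\log n\rceil$ so that (17) is at most $n^{-2}$ at $m=m_1$. Let $f=f_{m_1,j}$. Apply Lemmas 5 and 6(b) to the training data and compare with $f_{m_1}$. This gives $h^2(\pi_f)\le C\log^2n/n$.

Fix a small $\delta>0$, and put
$$t=(1-\delta)\sqrt{2\log n},\qquad t'=(1+\delta)\sqrt{2\log n},\qquad\zeta=n^{-\delta/2}.$$
Lemma 7 applies because $\delta+(1-\delta)^2<1$. Thus $|f(0)|\le1$, and $|u|\le2$ on $[-t,t]$ outside a set of length at most $\zeta$.

For each $L\in[1,t]$, the interval in (P1) is longer than $\zeta$. Therefore $\max_{[-L,L]}|Q|\le4e^{L^2/4}$. It follows that $|u|\le6$ on all of $[-t,t]$. By (P2), $|u(x)|\le4e^{3m_1\sqrt\delta}$ for $t\le|x|\le t'$. Choosing $\delta$ small in terms of $A_1$, we obtain $|u|\le n^{1/50}$ on $[-t',t']$. Hence $\log(\pi/\pi_f)\le n^{1/20}$ there.

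Since $y\le(1+y)(1-e^{-y})$ for $y\ge0$,
$$
\int_{-t'}^{t'}\pi\log_+\frac\pi{\pi_f}\le(1+n^{1/20})\int(\pi-\pi_f)_+\le(1+n^{1/20})\,h(\pi_f)\le n^{-2/5}.
$$
By (16), all samples lie in $[-t',t']$. Markov's inequality, applied conditionally for each of the $K$ folds, now gives $\mathrm{CV}(m_1)\le n^{-1/3}$.

*Step 3: conclusion.* We have $\mathrm{CV}(\widehat m)\le n^{-1/3}$, so (18) forces $\widehat m\ge m_0$. Choose $b\ge200\max(C_0,e,A/c_0)$. Proposition 1 holds simultaneously for all $m$, and therefore
$$\mathcal D(\widehat f)\ge e^{c_0\widehat m}\ge n^{c_0b/200}\ge n^A.\qquad\square$$

## SM.6 Standardized data

Suppose the map is fitted to $(X_i-\widehat\mu)/\widehat\sigma$, where $\widehat\mu$ and $\widehat\sigma$ are the sample mean and standard deviation, and the density is then transformed back. With probability $1-O(1/n)$, the pair $(\widehat\mu,\widehat\sigma)$ lies in a fixed compact set $\mathcal K\subset\mathbb R\times(0,\infty)$. Enlarge $a$ so that the law of $(X-\mu)/\sigma$ satisfies (1) for every $(\mu,\sigma)\in\mathcal K$. Enlarge it further so that, with probability $1-O(1/n)$, all these transformed samples lie in $[-R,R]$.

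For Proposition 1, only Lemma 3 uses independence. In Step 1 of its proof, also round $(\widehat\mu,\widehat\sigma)$ to an $\varepsilon$-net of $\mathcal K$. This moves each transformed sample by at most $CR\varepsilon$. By (P1) and the bounds of that step, $x\mapsto\Psi_{\tilde f}(x;Te^{-x^2/4})$ is $B^3$-Lipschitz on $[-R,R]$, so (8) still holds. For each net point the transformed samples are independent, and Steps 3–5 apply. The union bound multiplies the probabilities $\exp(-n^{3/4}/8)$ and $B^{-m/2}$ by $CB^{200}$. Both products remain $o(n^{-2})$, because $\log n\le\log B\le\sqrt n\log n$.

Proposition 2(i) holds uniformly over $\mathcal K$. In its proof, allow parameters $(\mu_j,\sigma_j)\in\mathcal K$. After passing to a subsequence and making a fixed affine change of variable, we may assume they converge to $(0,1)$. The functions $u_j(x)=f_j'((x-\mu_j)/\sigma_j)$ satisfy (13), and Step 1 shows that $u_j-g^{-1}(\sigma_jS')$ is negligible on $[-1,1]$. Along each path used in Step 3, $2^{\sigma_jS'}-1$ has no zeros for large $j$. So $g^{-1}(\sigma_jS')$ continues along a fixed chain of discs and converges there to $u_*$. Steps 2–4 then apply as before.

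Combining these two bounds gives Proposition 3(i) for standardized data.
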